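\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Lf}{\mathcal{L}}
\newcommand{\pset}{\mathcal{P}}
\newcommand{\gee}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\xa}{x^{\rm a}}
\newcommand{\xs}{x^{\rm s}}
\newcommand{\mc}{\ell^{\rm mc}}
\newcommand{\poa}{{\rm PoA}}

\begin{document}
\title{Harmonic Altruism is a Worst-Case Optimal Local Rule in Uniformly Mixed Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Harmonic Altruism in Uniformly Mixed Congestion Games}
\institute{}
\maketitle

\begin{abstract}
Machines that share a network with selfish humans can be given any cost function, but the obvious choice, full altruism, can have a worse price of anarchy than complete selfishness.
This paper determines what they should be given instead.
We study nonatomic congestion games on arbitrary networks with standard (differentiable, semiconvex) latencies.
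We assume that traffic is \emph{uniformly mixed}: machines and humans may use the same paths, and machines form the same fraction $\alpha$ of every commodity.
A \emph{harmonic altruist} prices an edge at the harmonic mean of its latency and its marginal cost, weighted by the human and machine flows on that edge.
This rule has no parameters, and we prove three facts about it.
First, we find its exact price of anarchy for every $\alpha$ and every latency class containing the constants.
If the all-selfish price of anarchy is finite and exceeds $1$, this quantity decreases strictly in $\alpha$ from the all-selfish value to $1$.
Second, no continuous local rule that leaves zero-latency edges free does better, even if it is tailored to $\alpha$ and to the class, and even on two-terminal networks.
Third, among rules whose altruism level is a bounded continuous function of an edge's elasticity and machine share, no other is optimal for all $\alpha$ and all classes.
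\end{abstract}

\section{Introduction}

Route choice is increasingly delegated to software, and software can be told what to care about.
If every vehicle were automated, the right instruction would be clear.
Users who minimize the marginal social cost of their paths produce an optimal flow on every network~\cite{BMW}.
This instruction is \emph{local}, since the cost of an edge depends only on that edge, and it requires no knowledge of demand.

The situation changes when some of the traffic remains selfish.
Brown~\cite{Brown} asked which cost functions a planner should assign to the part of the traffic that it can design, and showed that the classical answer fails.
With polynomial latencies of degree $p$, an even mixture of altruistic and selfish users can cost $1+p/2$ times as much as an all-selfish population.
This exceeds the $\Theta(p/\log p)$ price of anarchy that altruism was meant to repair.
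Brown's examples give the two types different path sets, but the failure persists when paths are shared (see~\cite{BM,HB24} and Remark~\ref{rem:mc}).
Later work has tuned a constant level of altruism on series-parallel networks and has identified conditions under which altruism helps~\cite{HB23,HB24,YW}.
To our knowledge, the design question has remained open on general networks, even for affine latencies.

We answer it, with the price of anarchy as the objective, for \emph{uniformly mixed} traffic.
This means that both types may use the same paths and that the automated fraction $\alpha$ is the same in every commodity; with one commodity, only the first condition matters.
Consider an edge with latency $\ell$ and marginal cost $\mc(x)=\ell(x)+x\ell'(x)$, carrying automated flow $\xa$, selfish flow $\xs$ and total flow $x$.
We let automated users assign it the cost $c$ given by
\begin{equation}\label{eq:intro}
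\frac{x}{c}=\frac{\xs}{\ell(x)}+\frac{\xa}{\mc(x)}.
\end{equation}
We call this rule \emph{harmonic altruism}.
It is fully altruistic on an edge used only by machines, and selfish on an edge used only by humans.
For classes of standard latency functions containing the constants, Theorem~\ref{thm:main} and its corollaries establish the following.
\begin{enumerate}
\item The price of anarchy of harmonic altruism is given by an explicit formula.
It never exceeds the all-selfish price of anarchy, and it is strictly decreasing in $\alpha$ whenever the latter is finite and greater than $1$.
\item No local rule has a smaller price of anarchy, even on two-terminal networks.
A competing rule may be designed with knowledge of $\alpha$ and of the latency class.
It need only be continuous in the edge's two flows and assign no cost to zero-latency edges.
\item Among rules whose altruism level is a bounded continuous function of the edge's elasticity and automated share, harmonic altruism is the only one that is optimal for every $\alpha$ and every class.
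\end{enumerate}
Thus a designer loses nothing in the worst case by not knowing how much human traffic there will be.
Moreover, the rule matches the guarantees of the Stackelberg strategy SCALE~\cite{KK,BHS}, in which a central planner knows the whole instance and dictates every automated route.

Table~\ref{tab:values} lists values for polynomials.
For quartic latencies and $\alpha=1/2$, the price of anarchy is more than $2.35$ if the machines are fully altruistic, about $2.15$ if they are selfish, and about $1.70$ if they follow~\eqref{eq:intro}.

\begin{table}
\centering
\caption{Price of anarchy of harmonic altruism for uniformly mixed traffic and polynomial latencies of degree at most $p$ (Corollary~\ref{cor:poly}), rounded.}\label{tab:values}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{c|ccccc}
 & $\alpha=0$ & $\alpha=1/4$ & $\alpha=1/2$ & $\alpha=3/4$ & $\alpha=1$\\ \hline
$p=1$ & 1.33 & 1.27 & 1.21 & 1.13 & 1\\
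$p=2$ & 1.63 & 1.51 & 1.39 & 1.23 & 1\\
$p=3$ & 1.90 & 1.73 & 1.55 & 1.33 & 1\\
$p=4$ & 2.15 & 1.94 & 1.70 & 1.42 & 1
\end{tabular}
\end{table}

\section{Model and Related Work}

\subsection{Routing Problem}

A routing problem $G$ consists of a directed network $(V,E)$, latency functions $\{\ell_e\}$, and finitely many commodities.
Commodity $i$ has a source, a destination and a demand $d_i>0$.
A fraction $\alpha_i$ of this demand is \emph{automated} (type a) and the rest is \emph{selfish} (type s).
Type $\theta$ may use a nonempty set $\pset_i^\theta$ of source-destination paths.
We say that $G$ has \emph{shared paths} if $\pset_i^{\rm a}=\pset_i^{\rm s}=:\pset_i$ for all $i$.
It is \emph{uniformly mixed} with fraction $\alpha$ if in addition $\alpha_i=\alpha$ for all $i$.

A feasible flow distributes each type of each commodity over its paths.
We write $\xa_e$ and $\xs_e$ for the two flows on edge $e$, and $x_e=\xa_e+\xs_e$.
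The latency borne by type $\theta$ and the \emph{total latency} are
\[
\Lf^\theta(x)=\sum_{e\in E}x^\theta_e\ell_e(x_e),\qquad \Lf(x)=\Lf^{\rm a}(x)+\Lf^{\rm s}(x).
\]
Let $\Lf^*(G,\gamma)$ be the minimum total latency when all demands are multiplied by $\gamma$, and let $\Lf^*(G)=\Lf^*(G,1)$.

All latency functions are \emph{standard}: $\ell:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, and $x\ell(x)$ is convex and continuously differentiable.
This includes all nonnegative, nondecreasing, convex, continuously differentiable functions.
The derivative of $x\ell(x)$ is the \emph{marginal cost} $\mc(x)$.
Note that $\mc(x)\geq\ell(x)$, with equality whenever $x\ell(x)=0$.

A \emph{latency class} $\D$ is any set of standard functions containing all nonnegative constants.
We write $\gee(\D,\alpha)$ for the set of uniformly mixed problems with fraction $\alpha$ and latencies in $\D$.
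Its subset $\gee_2(\D,\alpha)$ consists of the \emph{two-terminal} problems, which have one commodity that may use every source-destination path.

\subsection{Heterogeneous Routing Game}

A \emph{local rule} $F$ assigns to each standard $\ell$ a continuous function $F_\ell:[0,\infty)^2\to[0,\infty)$, with $F_\ell\equiv0$ if $\ell\equiv0$.
On edge $e$, a selfish user pays $\ell_e(x_e)$ and an automated user pays $F_{\ell_e}(\xa_e,\xs_e)$; costs add along paths.
A feasible flow is a \emph{Nash flow} if each type of each commodity uses only its cheapest available paths.
Nash flows exist by the usual fixed-point argument, since all costs are continuous.

A natural family of local rules lets the level of altruism respond to the state of the edge.
For a bounded continuous $\beta:[0,\infty)\times[0,1]\to[0,\infty)$, the corresponding \emph{variable-altruism rule} is
\begin{equation}\label{eq:beta}
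F_\ell(\xa,\xs)=\ell(x)+\beta(k,\sigma)\,x\ell'(x),\qquad k=\frac{x\ell'(x)}{\ell(x)},\quad \sigma=\frac{\xa}{x},
\end{equation}
with $F_\ell(\xa,\xs)=\ell(x)$ when $x\ell(x)=0$.
Here $k$ is the edge's \emph{elasticity} and $\sigma$ is its \emph{automated share}.
Selfishness is $\beta\equiv0$, and full altruism is $\beta\equiv1$.

\emph{Harmonic altruism}, denoted $H$, is the rule with
\begin{equation}\label{eq:hbeta}
\beta(k,\sigma)=\frac{\sigma}{1+k(1-\sigma)}.
\end{equation}
When $x\ell(x)>0$, this gives
\[
H_\ell(\xa,\xs)=\frac{\ell(x)\,\mc(x)}{\ell(x)+\xs\ell'(x)},
\]
which is the solution $c$ of~\eqref{eq:intro}.

\subsection{Performance Metric: Price of Anarchy}

The \emph{price of anarchy} $\poa(F,\gee)$ of a rule $F$ on a set of problems $\gee$ is the least $\lambda\geq1$ such that $\Lf(x)\leq\lambda\Lf^*(G)$ for every $G\in\gee$ and every Nash flow $x$ of $G$ under $F$.
It is $\infty$ if there is no such $\lambda$.
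Our results are expressed through
\begin{equation}\label{eq:rho}
\rho(\D,\alpha)=\sup R_\alpha(\ell;x,y),\qquad
R_\alpha(\ell;x,y)=\frac{(x-\alpha y)\ell(x)}{(1-\alpha)y\ell(y)+(x-y)\ell(x)},
\end{equation}
where the supremum is over $\ell\in\D$ and $0<y<x$ with $\ell(x)>0$.
We have $\rho(\D,\alpha)\geq1$ and $\rho(\D,1)=1$.
The value $\rho(\D,0)$ is the classical all-selfish price of anarchy~\cite{Rough03,CSS}.

If $\rho=\rho(\D,\alpha)$ is finite, then for all $\ell\in\D$, $y\geq0$ and $z\geq\alpha y$,
\begin{equation}\label{eq:pointwise}
(z-\alpha y)\ell(z)\leq\rho\,\big[(1-\alpha)y\ell(y)+(z-y)\ell(z)\big].
\end{equation}
This is trivial if $y=0$ or $\ell(z)=0$, and otherwise it follows from~\eqref{eq:rho} if $z>y$.
If $z\leq y$, then $\ell(y)\geq\ell(z)$, so the bracket is itself at least the left side.

\subsection{Related Work}

\subsubsection{Altruism and Network-Agnostic Design.}
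Chen et al.~\cite{Chen} bound the price of anarchy under uniform altruism on general networks, and under heterogeneous altruism on parallel links.
Meir and Parkes~\cite{MP} give bounds for populations with diverse biases.
Hill and Brown study the choice of a constant $\beta$ on series-parallel networks~\cite{HB23}, and show that full altruism helps on those networks when every path is open to everyone~\cite{HB24}.
Yi and Wei~\cite{YW} give conditions under which it helps or harms a given instance.
Brown and Marden~\cite{BM} prove that a network-agnostic toll which improves some instance must harm another when toll sensitivities differ.
Their result concerns instance-by-instance comparisons, whereas we optimize the worst-case guarantee.

\subsubsection{Stackelberg Routing.}
In Stackelberg routing~\cite{Rough04}, a planner who knows the instance routes the automated traffic directly.
The strategy SCALE routes it as $\alpha$ times an optimal flow.
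Karakostas and Kolliopoulos~\cite{KK} proved for SCALE the affine bound that appears in Corollary~\ref{cor:poly}.
Swamy~\cite{Swamy} and Bonifaci, Harks and Sch\"afer~\cite{BHS} treated general latency classes.
The latter also gave tight affine examples for SCALE, and a centralized version of the bicriteria bound in Corollary~\ref{cor:bicriteria}.

The last step of our upper bound follows these analyses, and our lower-bound networks extend the generalized Braess graphs of~\cite{Rough06,BHS}.
A designer who knew $\alpha>0$ could imitate SCALE with the local cost $\mc(\xa/\alpha)$.
What is new here is that one rule attains these guarantees for all $\alpha$ at once, together with the optimality and uniqueness statements for that rule.

\subsubsection{Proportional Allocation.}
The expression in~\eqref{eq:intro} has appeared in a different role.
It is the marginal payment of a price-anticipating bidder in the bandwidth market of Johari, Mannor and Tsitsiklis~\cite{JMT}, with $\ell$ as the price function.
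Our Lemma~\ref{lem:edge} is a form of their observation that a bidder's allocation is concave in her bid.
We give a direct proof under our weaker assumptions.

\section{Contribution: Harmonic Altruism is Optimal}

Our main result solves the design problem for uniformly mixed traffic.

\begin{theorem}\label{thm:main}
For every latency class $\D$ and every $\alpha\in[0,1]$, harmonic altruism satisfies
\begin{equation}\label{eq:main}
\poa\big(H,\gee(\D,\alpha)\big)=\rho(\D,\alpha),
\end{equation}
and every local rule $F$ satisfies
\begin{equation}\label{eq:mainlb}
\poa\big(F,\gee_2(\D,\alpha)\big)\geq\rho(\D,\alpha).
\end{equation}
Moreover, $H$ is the only variable-altruism rule that satisfies~\eqref{eq:main} for all $\D$ and all $\alpha$.
\end{theorem}

The proof is in Section~\ref{sec:proof}; here we explain the rule and derive some consequences.
A full altruist evaluates leaving an edge as though nobody would take its place.
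A harmonic altruist supposes instead that humans will move in until they spend the same total time on that edge as before.
Indeed, holding $\xs\ell(x)$ fixed gives $dx/d\xa=\ell(x)/(\ell(x)+\xs\ell'(x))$, and $H$ is the marginal cost discounted by this factor.
The supposition need not be true on any particular network, but acting on it is optimal in the worst case.

The guarantee also holds for each population separately.
Lemma~\ref{lem:upper} shows that the average latency of either type is at most $\rho(\D,\alpha)$ times the optimal average latency.
It is a worst-case guarantee, however, and $H$ can increase the cost of an individual instance.%
\footnote{Take Braess's network with latencies $x$ and $1$ and a free cross edge, demand $2$ and $\alpha=1/2$, and add a direct edge of latency $15/7$.
The all-selfish cost is $4$.
Under $H$ it is a Nash flow for each type to put $1/4$ on each outer path, with the remaining humans on the zigzag path and the remaining machines on the direct edge.
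This flow costs $4+1/14$.}

Our first corollary shows that the phenomenon of~\cite{Brown} is reversed for uniformly mixed traffic: every positive fraction of harmonic altruists improves the price of anarchy.

\begin{corollary}\label{cor:mono}
The function $\alpha\mapsto\poa(H,\gee(\D,\alpha))$ is nonincreasing on $[0,1]$.
It is strictly decreasing if $1<\rho(\D,0)<\infty$.
\end{corollary}

\begin{proof}
With $t=y/x$ and $\delta=1-\ell(y)/\ell(x)$, we have
\begin{equation}\label{eq:tdelta}
1-\frac{1}{R_\alpha(\ell;x,y)}=\frac{1-\alpha}{1-\alpha t}\,t\,\delta.
\end{equation}
The fraction on the right is strictly decreasing in $\alpha$ for $t<1$, which gives the first claim.

Now let $1<\rho(\D,0)<\infty$.
Then $\delta>0$ is possible, so $\rho(\D,\alpha)>1=\rho(\D,1)$ for all $\alpha<1$.
Let $\alpha'<\alpha<1$, and take a sequence attaining the supremum $\rho(\D,\alpha)$ in the limit, along which $(t,\delta)\to(t_*,\delta_*)$.
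Necessarily $t_*\delta_*>0$.
If $t_*<1$, then~\eqref{eq:tdelta} gives $\rho(\D,\alpha')>\rho(\D,\alpha)$.
If $t_*=1$, then for any fixed $\eta>0$, convexity of $x\ell(x)$ gives
\[
\frac{(1+\eta)\ell((1+\eta)x)}{\ell(x)}\geq\eta\,\frac{x\ell(x)-y\ell(y)}{(x-y)\ell(x)}\geq\frac{\eta t\delta}{1-t}\to\infty.
\]
Hence $R_0(\ell;(1+\eta)x,x)\to(1+\eta)/\eta$.
Since $\eta$ is arbitrary, this contradicts $\rho(\D,0)<\infty$.
\hfill\qed
\end{proof}

\begin{corollary}\label{cor:poly}
Let $\D_p$ be the class of polynomials of degree at most $p\geq1$ with nonnegative coefficients. Then
\begin{equation}\label{eq:poly}
\poa\big(H,\gee(\D_p,\alpha)\big)=\sup_{0<t<1}\frac{1-\alpha t}{1-t+(1-\alpha)t^{p+1}}.
\end{equation}
For $p=1$ this equals $(1+\sqrt{1-\alpha})^2/(1+2\sqrt{1-\alpha})$.
For fixed $\alpha<1$ and $p\to\infty$, it is $(1-\alpha+o(1))\,p/\ln p$.
\end{corollary}

\begin{proof}
For $\ell\in\D_p$ we have $\ell(tx)\geq t^p\ell(x)$, with equality for $\ell(x)=x^p$.
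This gives~\eqref{eq:poly}.
For $p=1$ and $\alpha<1$, the maximizer solves $1-2t+\alpha t^2=0$, so it is $t=1/(1+\sqrt{1-\alpha})$.
The asymptotic lower bound follows by taking $t=1-(\ln p)/p$.
At a maximizer, both $1-t$ and $t^{p+1}$ must therefore be $O((\ln p)/p)$.
This forces $t\to1$ and $1-t\geq(1-o(1))(\ln p)/p$, which gives the upper bound.
\hfill\qed
\end{proof}

The next corollary covers latency classes with infinite price of anarchy, as well as commodities with unequal automated fractions.

\begin{corollary}\label{cor:bicriteria}
Let $G$ have shared paths, latencies in $\D$, and fractions $\alpha_i\in[\alpha_-,\alpha_+]\subseteq[0,1]$.
Put $g=1+\alpha_+-\alpha_-$ and $\alpha=\alpha_+/g$.
Every Nash flow $x$ under $H$ satisfies
\[
\Lf(x)\leq\rho(\D,\alpha)\,\Lf^*(G,g)\qquad\mbox{and}\qquad \Lf(x)\leq\Lf^*\big(G,\,g(1+\sqrt{1-\alpha})\big),
\]
the first provided that $\rho(\D,\alpha)<\infty$.
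\end{corollary}

\begin{proof}
The first bound is part of Lemma~\ref{lem:upper}, and it implies the second if $\alpha=1$.
Otherwise let $\gamma=1+\sqrt{1-\alpha}$, so that $\gamma-\alpha=\gamma(\gamma-1)$.
Choose $y$ so that $\gamma y$ is optimal for the demands $g\gamma d_i$, and take $z$ and $S$ from Lemma~\ref{lem:upper}.
By~\eqref{eq:virtual}, $\Lf(x)\leq S$ and $\sum_ez_e\ell_e(z_e)\leq S$.
Thus
\[
(\gamma-1)S\leq\sum_e(\gamma y_e-z_e)\ell_e(z_e)\leq\sum_e(\gamma-\alpha)y_e\ell_e(\gamma y_e)=(\gamma-1)\Lf(\gamma y).
\]
The middle inequality holds term by term, because either $z_e\geq\gamma y_e$ or $\alpha y_e\leq z_e<\gamma y_e$.
\hfill\qed
\end{proof}

For uniformly mixed traffic we may take $g=1$.
The second bound then interpolates between the factor $2$ of Roughgarden and Tardos~\cite{RT} and exact optimality.

The results above require shared paths.
If the types may have unrelated path sets, as in~\cite{Brown}, then no rule can improve on $\rho(\D,0)$ at any overall automated fraction below $1$, since the machines could be confined to a zero-latency edge of their own.
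A different parameter-free rule attains this best possible value.

\begin{proposition}\label{prop:max}
Let $M_\ell(\xa,\xs)=\max\{\ell(x),\mc(\xa)\}$, and suppose that $\rho(\D,0)<\infty$.
In any routing problem with latencies in $\D$, with arbitrary path sets and fractions, every Nash flow under $M$ satisfies $\Lf(x)\leq\rho(\D,0)\Lf^*(G)$.
If all traffic is automated, every Nash flow is optimal.
\end{proposition}

\begin{proof}
Without selfish traffic, $M$ is the marginal cost.
In general, let $y$ be an optimal flow and let $c_e$ be the automated cost of $e$ at $x$.
The Nash conditions give $\Lf(y)\geq\sum_eQ_e$, where, omitting the index $e$,
\[
Q=y\ell(y)+\ell(x)(\xs-y^{\rm s})+c\,(\xa-y^{\rm a}).
\]
If $c=\ell(x)$, then $Q=y\ell(y)+(x-y)\ell(x)$.
Otherwise $c=\mc(\xa)>\ell(x)$, and convexity gives
\[
Q\geq y\ell(y)+c\,(\xa-y)+\xs\ell(x)\geq\xa\ell(\xa)+(x-\xa)\ell(x).
\]
In both cases,~\eqref{eq:pointwise} with $\alpha=0$ gives $Q\geq x\ell(x)/\rho(\D,0)$.
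\hfill\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Overview}

The argument has four parts.
\begin{enumerate}
\item Lemma~\ref{lem:edge} concerns one edge.
If the total time that humans spend there is held fixed, the machines' total time lies above a line whose slope is the harmonic cost.
\item Lemma~\ref{lem:upper} uses this to bound a Nash flow by a vector of fictitious loads.
These loads need not form a flow, but they obey the inequalities that a flow induced by SCALE would obey.
\item Lemma~\ref{lem:lower} constructs two-terminal networks on which all congestible edges look alike to any local rule.
\item Lemma~\ref{lem:unique} shows that any other variable-altruism rule loses on some instance.
\end{enumerate}

\begin{lemma}\label{lem:edge}
Let $\ell$ be standard, let $\xa,\xs\geq0$, and put $x=\xa+\xs$ and $c=H_\ell(\xa,\xs)$.
For every $m\geq0$ there is a $z\geq m$, with $z=m$ if $\xs=0$, such that
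\begin{equation}\label{eq:edge}
(z-m)\ell(z)=\xs\ell(x)\qquad\mbox{and}\qquad m\ell(z)\geq\xa\ell(x)+c\,(m-\xa).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:upper}
Let $G$, $g$ and $\alpha$ be as in Corollary~\ref{cor:bicriteria}.
Let $x$ be a Nash flow under $H$, and let $y$ be feasible for the demands $gd_i$.
There are numbers $z_e\geq\alpha y_e$ such that, with $S=\sum_ey_e\ell_e(z_e)$,
\begin{equation}\label{eq:virtual}
\Lf^{\rm a}(x)\leq\alpha S,\qquad \Lf^{\rm s}(x)=\sum_e(z_e-\alpha y_e)\ell_e(z_e)\leq(1-\alpha)S.
\end{equation}
If $\rho(\D,\alpha)$ is finite, then $\Lf(x)\leq S\leq\rho(\D,\alpha)\Lf(y)$.
\end{lemma}

\begin{lemma}\label{lem:lower}
Let $F$ be a local rule, $\alpha\in[0,1]$, $\ell\in\D$, and $0<y<x$ with $\ell(x)>0$.
Then $\poa(F,\gee_2(\D,\alpha))\geq R_\alpha(\ell;x,y)$.
\end{lemma}

\begin{lemma}\label{lem:unique}
If a variable-altruism rule $F$ satisfies $\poa(F,\gee(\D,\alpha))\leq\rho(\D,\alpha)$ for all $\D$ and all $\alpha$, then its function $\beta$ is given by~\eqref{eq:hbeta}.
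\end{lemma}

Lemma~\ref{lem:lower} proves~\eqref{eq:mainlb}.
Together with Lemma~\ref{lem:upper}, applied with $\alpha_-=\alpha_+$ and an optimal $y$, it proves~\eqref{eq:main}.
Lemma~\ref{lem:unique} is the uniqueness statement.

\subsection{Proofs of Supporting Lemmas}

\noindent\emph{Proof of Lemma~\ref{lem:edge}.}
If $\xs=0$ or $\ell(x)=0$, take $z=m$.
In the first case $c=\mc(x)$, and the inequality follows from convexity of $x\ell(x)$.
In the second case $c=0$, and the inequality is trivial.

Now suppose that $\xs\ell(x)>0$.
The function $z\mapsto(z-m)\ell(z)$ is continuous, vanishes at $m$ and tends to infinity.
So some $z>m$ satisfies the equation in~\eqref{eq:edge}, and $\ell(z)>0$.
Put
\[
\Delta=z\ell(z)-x\ell(x)=m\ell(z)-\xa\ell(x).
\]
Convexity gives $z-x\leq\Delta/\mc(x)$.
Since $\Delta$ and $\ell(z)-\ell(x)$ cannot have opposite signs, we also have $\Delta/\ell(z)\leq\Delta/\ell(x)$.
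Finally, the choice of $z$ gives $(\xs/x)\,\Delta/\ell(z)=\xs z/x-(z-m)$.
Therefore
\[
m-\xa=\frac{\xa}{x}(z-x)+\frac{\xs}{x}\,\frac{\Delta}{\ell(z)}
\leq\Delta\left(\frac{\xa}{x\,\mc(x)}+\frac{\xs}{x\,\ell(x)}\right)=\frac{\Delta}{c},
\]
where the last step is~\eqref{eq:intro}.
This is the required inequality.
\hfill\qed

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:upper}.}
Let $c_e\geq\ell_e(x_e)$ be the harmonic cost of $e$ at $x$.
Let $\Lambda_i$ and $\Gamma_i\geq\Lambda_i$ be the least latency and the least harmonic cost of a path in $\pset_i$ at $x$.
Put $\Lambda=\sum_id_i\Lambda_i$ and $\Gamma=\sum_id_i\Gamma_i$.
Note that $\alpha_i\leq\alpha_+=\alpha g$ and $1-\alpha_i\leq1-\alpha_-=(1-\alpha)g$.

Selfish users of commodity $i$ have latency $\Lambda_i$, so
\begin{equation}\label{eq:u1}
\Lf^{\rm s}(x)\leq(1-\alpha)g\Lambda.
\end{equation}
Its automated users have harmonic cost exactly $\Gamma_i$ and, because paths are shared, latency at least $\Lambda_i$.
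Hence
\begin{equation}\label{eq:u2}
\sum_ec_e\xa_e\leq\alpha g\Gamma,\qquad
\sum_ec_e\xa_e-\Lf^{\rm a}(x)\leq\sum_i\alpha_id_i(\Gamma_i-\Lambda_i)\leq\alpha g(\Gamma-\Lambda).
\end{equation}

Suppose first that $\alpha>0$, and let $z_e$ be given by Lemma~\ref{lem:edge} with $m=\alpha y_e$.
Summing the equation in~\eqref{eq:edge} gives the equality in~\eqref{eq:virtual}.
Summing the inequality, and using $\sum_ec_ey_e\geq g\Gamma$, gives
\[
\alpha S\geq\Lf^{\rm a}(x)+\alpha g\Gamma-\sum_ec_e\xa_e.
\]
By the first part of~\eqref{eq:u2}, the right side is at least $\Lf^{\rm a}(x)$.
By the second part, it is at least $\alpha g\Lambda$.
Thus $S\geq g\Lambda$, and~\eqref{eq:u1} completes the proof of~\eqref{eq:virtual}.
If $\alpha=0$, there is no automated traffic and we take $z=x$.
Then $S\geq g\Lambda$ by feasibility of $y$, and~\eqref{eq:virtual} again follows.

Adding the two parts of~\eqref{eq:virtual} gives $\Lf(x)\leq S$.
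It remains to bound $S$ when $\rho=\rho(\D,\alpha)$ is finite.
If $\alpha=1$, there is no selfish traffic, so $z=y$ and $S=\Lf(y)$.
If $\alpha<1$, summing~\eqref{eq:pointwise} over the edges gives
\[
\Lf^{\rm s}(x)\leq\rho\big[(1-\alpha)\Lf(y)+\Lf^{\rm s}(x)-(1-\alpha)S\big].
\]
By~\eqref{eq:virtual}, it follows that
\[
\rho(1-\alpha)\Lf(y)\geq\rho(1-\alpha)S-(\rho-1)\Lf^{\rm s}(x)\geq(1-\alpha)S,
\]
and so $S\leq\rho\Lf(y)$.
\hfill\qed

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:lower}.}
We may assume that $R_\alpha(\ell;x,y)>1$, and hence that $\alpha<1$.
Let $d=(x-\alpha y)/(1-\alpha)$, so that $d>y$ and $x=\alpha y+(1-\alpha)d$.
The ratio $y/d$ is continuous and strictly increasing in $y$, and $R_\alpha$ is continuous in $y$.
We may therefore assume that $y/d=(K-j)/K$ for integers $0<j<K$.

\smallskip
\noindent\emph{The network $N(K,j)$.}
Take $K$ internally disjoint source-destination paths of $K$ edges each, called \emph{lines} and indexed by $i\in\mathbb{Z}_K$.
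The vertices of line $i$ are $(i,0),\dots,(i,K)$, where $(i,0)$ is the source and $(i,K)$ is the destination.
The edge from $(i,r)$ to $(i,r+1)$ is a \emph{bypass} if $(r-i)\bmod K\in\{0,\dots,j-1\}$, and a \emph{road} otherwise.
Roads have latency $\ell$, and bypasses have a constant latency $b>\ell(x)$.

At each level $r\in\{1,\dots,K-1\}$, exactly two lines change kind.
Line $r$ changes from road to bypass, and line $r-j$ changes from bypass to road.
Add a zero-latency edge from $(r,r)$ to $(r-j,r)$.
These edges join the roads into $K-j$ source-destination paths, called \emph{tracks}.
Each road lies on exactly one track, and no track contains a bypass.

Every source-destination path contains $K$ roads and bypasses in total.
We claim that at most $j$ of them are bypasses.
Let $n(i,r)$ be the number of bypasses on line $i$ before vertex $(i,r)$.
This number is $0$ at the source and $j$ at the destination.
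It rises by one along a bypass and is unchanged along a road.
It does not fall along an added edge, because
\[
n(r,r)=\max\{0,r+j-K\}\leq\min\{r,j\}=n(r-j,r).
\]
This proves the claim.

\smallskip
\noindent\emph{A Nash flow.}
Let the demand be $Ky=(K-j)d$.
Consider flows in which type $\theta$ spreads a fraction $\tau^\theta$ of its mass evenly over the lines and the rest evenly over the tracks.
In such a flow all roads carry the same pair $(\xa_e,\xs_e)$, and so do all bypasses.
Each type therefore sees one cost on all roads, one cost on all bypasses, and zero on the added edges.
The cost of a path is thus an affine function of its number of bypasses.
By the claim, either the lines or the tracks are cheapest among all paths.

The game in which each type chooses between ``lines'' and ``tracks'' has continuous costs, so it has an equilibrium $(\tau^{\rm a},\tau^{\rm s})$.
By the preceding paragraph, this equilibrium is a Nash flow of the whole network.

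Let $\tau=\alpha\tau^{\rm a}+(1-\alpha)\tau^{\rm s}$.
Each road carries $u(\tau)=\tau y+(1-\tau)d$, and each bypass carries $\tau y$.
If $\tau>\alpha$, then $\tau^{\rm s}>0$, while $u(\tau)<x$ and so $\ell(u(\tau))<b$.
The selfish users on the lines would then prefer the tracks.
Hence $\tau\leq\alpha$.

\smallskip
\noindent\emph{Its cost.}
There are $K(K-j)$ roads and $Kj$ bypasses, and $jy=(K-j)(d-y)$.
So the total latency is $K(K-j)f(\tau)$, where
\[
f(\tau)=u(\tau)\ell(u(\tau))+\tau(d-y)b
\]
is convex.
As $b\downarrow\ell(x)$,
\[
\frac{f(\alpha)}{f(1)}\to\frac{d\,\ell(x)}{y\ell(y)+(d-y)\ell(x)}=R_\alpha(\ell;x,y)>1.
\]
For $b$ close to $\ell(x)$ we thus have $f(\alpha)>f(1)$, and convexity gives $f(\tau)\geq f(\alpha)$ for all $\tau\leq\alpha$.
Since the flow with $\tau=1$ is feasible, the price of anarchy is at least $f(\alpha)/f(1)$.
Letting $b\downarrow\ell(x)$ completes the proof.
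\hfill\qed

\begin{remark}\label{rem:mc}
These networks also show that sharing paths does not rescue full altruism.
Take $N(5,3)$ with $\ell(x)=x^4$ and $b=1$, add a direct edge of latency $13$, and let each type have mass $2$.
Put the selfish users on the two tracks and the full altruists on the direct edge.
Every path of $N(5,3)$ then has latency $5$ and marginal cost at least $13$, so this is a Nash flow, of cost $36$.
Spreading all traffic over the lines costs $4(3+2\cdot0.8^4)<15.3$.
The ratio exceeds $2.35$.
\end{remark}

\noindent\emph{Proof of Lemma~\ref{lem:unique}.}
Write $w(k,\sigma)=1+k\beta(k,\sigma)\geq1$, so that $F$ charges $w(k,\sigma)$ times the latency.
In particular, it charges a constant edge exactly its latency.
Fix $h>1$, and for $k\geq h-1$ define
\[
\sigma_k=(1+1/k)(1-1/h)\in(0,1],\qquad W(k)=w(k,\sigma_k).
\]
Equivalently, $h=(1+k)/(1+k(1-\sigma_k))$.
Every pair $(k,\sigma)$ with $k,\sigma>0$ lies on one of these curves.
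It therefore suffices to show that $W\equiv h$, since this gives~\eqref{eq:hbeta} for $k,\sigma>0$ and then everywhere by continuity.

\smallskip
\noindent\emph{Step 1: the endpoint.}
Route two units of automated traffic over two parallel edges, with latencies $x^k$ and the constant $w(k,1)$.
The even split is a Nash flow.
It must be optimal because $\rho(\D,1)=1$, so $w(k,1)=k+1$ for all $k>0$.
As $\sigma_{h-1}=1$, we obtain $W(h-1)=h$.

\smallskip
\noindent\emph{Step 2: worst-case edges have equal weights.}
Let $1-1/h<\alpha<1$, and put
\[
\rho=\frac{\alpha}{1-h(1-\alpha)}>1,\qquad\psi(t)=h-\frac{h-1}{\alpha t}.
\]
Rearranging~\eqref{eq:rho} shows that
\begin{equation}\label{eq:psi}
R_\alpha(\ell;x,y)\leq\rho\iff\ell(y)/\ell(x)\geq\psi(y/x),
\end{equation}
and that equality on one side is equivalent to equality on the other.
For standard $\ell$ and $0<t<1$, call $(\ell,t)$ \emph{tight} if $\ell(1)=1$, $\ell(t)=\psi(t)$, and the inequalities in~\eqref{eq:psi} hold for all $0<y<x$ with $\ell(x)>0$.
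In that case $y\ell(y)\geq hy-(h-1)/\alpha$ on $(0,1)$, with equality at $t$.
Hence $\mc(t)=h$.

Let $(\ell_1,t_1)$ and $(\ell_2,t_2)$ be tight, and put $w_i=w(\ell_i'(1),\alpha t_i)$.
We claim that $w_1=w_2$.
Suppose instead that $w_1>w_2$, and choose $b>0$ with $(1+b)w_2\leq w_1+b$.
Put $b_1=1$ and $b_2=1+b$.

Take vertices $v_0,v_1,v_2$.
For $i=1,2$, join $v_0$ to $v_i$ by an edge $e_i$ of latency $b_i\ell_i$ and an edge $f_i$ of constant latency $b_i$.
Join $v_1$ to $v_2$ by an edge $f_0$ of constant latency $b$.
There are four commodities, each with automated fraction $\alpha$:
\begin{itemize}
\item for $i=1,2$, commodity $A_i$ has demand $(1-t_i)/(1-\alpha)$ and paths $e_i$ and $f_i$;
\item $B_1$ has demand $t_1$ and the single path $e_1$;
\item $B_2$ has demand $t_2$ and paths $e_2$ and $e_1f_0$.
\end{itemize}
The class $\D$ consisting of $b_1\ell_1$, $b_2\ell_2$ and the constants has $\rho(\D,\alpha)=\rho$.

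Put the automated part of $A_i$ on $f_i$, and put the selfish part of $A_i$ and all of $B_i$ on $e_i$.
Then $e_i$ has load $1$, automated share $\alpha t_i$, latency $b_i$ and automated cost $w_ib_i\geq b_i$.
Selfish users are indifferent among their paths, and the automated users of $B_2$ do not prefer $e_1f_0$ by the choice of $b$.
So this is a Nash flow.
Its cost is
\[
\sum_{i=1}^2b_i\,\frac{1-\alpha t_i}{1-\alpha}=\rho\sum_{i=1}^2b_i\left(t_i\ell_i(t_i)+\frac{1-t_i}{1-\alpha}\right),
\]
since $R_\alpha(\ell_i;1,t_i)=\rho$.
The sum on the right is the cost of putting all of $A_i$ on $f_i$ and all of $B_i$ on $e_i$.
That flow is not optimal: moving traffic of $B_2$ to $e_1f_0$ changes its cost at rate $h+b-(1+b)h<0$.
So the price of anarchy exceeds $\rho(\D,\alpha)$, a contradiction.
By symmetry, $w_1=w_2$.

\smallskip
\noindent\emph{Step 3: a family of worst-case edges.}
Fix a real $p>h-1$, and let $t_p=(h/(1+p))^{1/p}<1$ and $\alpha=\sigma_p/t_p$.
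Then $\alpha>\sigma_p>1-1/h$.
Also $\alpha^p=\sigma_p^p(1+p(1-\sigma_p))<1$, because $\sigma^p(1+p(1-\sigma))$ increases strictly to $1$ on $[0,1]$.
So Step~2 applies with this $\alpha$.

For $k\leq p$ close to $p$, put $t_k=\sigma_k/\alpha<1$ and $a_k=h/((1+k)t_k^k)$.
As functions of $\ln t$, the expression $a_kt^k$ is convex and $\psi(t)$ is concave.
At $t=t_k$ both have value $h/(1+k)$ and slope $kh/(1+k)$.
Therefore
\begin{equation}\label{eq:tangent}
a_kt^k\geq\psi(t)\quad\mbox{for all }t>0,\mbox{ with equality at }t=t_k.
\end{equation}
Since $a_p=1$, the pair $(x^p,t_p)$ is tight.
For $k<p$ we have $a_kt_k^k=\psi(t_k)\leq t_k^p<t_k^k$, so $a_k<1$.
Moreover $a_k\to1$ and $t_k\to t_p$ as $k\to p$.

Fix $t_p<t'<t''<1$ and a smooth nonincreasing function $\chi$ equal to $1$ on $[0,t']$ and to $0$ on $[t'',\infty)$.
For $k<p$ close to $p$, define
\[
\ell_k(x)=x^k\big(1-(1-a_k)\chi(x)\big).
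\]
This function is nondecreasing.
On each side of $[t',t'']$, the function $x\ell_k(x)$ is a positive multiple of $x^{k+1}$.
On $[t',t'']$, its second derivative converges uniformly to $p(p+1)x^{p-1}>0$ as $k\to p$.
So for $k$ close enough to $p$, the function $\ell_k$ is standard and $t_k<t'$.

The second factor of $\ell_k$ lies in $[a_k,1]$, so $\ell_k(y)/\ell_k(x)\geq a_k(y/x)^k$, with equality at $(x,y)=(1,t_k)$.
By~\eqref{eq:tangent}, the pair $(\ell_k,t_k)$ is tight.
Since $\ell_k'(1)=k$ and $\alpha t_k=\sigma_k$, Step~2 gives $W(k)=W(p)$.

Thus $W$ is continuous on $[h-1,\infty)$ and constant on a left neighborhood of every $p>h-1$.
For any such $p$, the least $k$ for which $W$ is constant on $[k,p]$ must therefore be $h-1$.
By Step~1, $W\equiv h$.
\hfill\qed

\section{Conclusions}

For uniformly mixed traffic, one parameter-free cost function has the best price of anarchy of any local rule, for every automated fraction and every latency class.
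It reduces to the marginal cost when all traffic is automated, and otherwise it discounts the marginal cost according to how many humans share the edge.

Three questions remain open.
We do not know the optimal parameter-free rule when automated fractions differ across commodities, where Corollary~\ref{cor:bicriteria} and Proposition~\ref{prop:max} give only upper bounds.
The perversity index of $H$ in the sense of~\cite{Brown} is at most $\rho(\D,\alpha)$ for uniformly mixed traffic, but we have not determined it.
Finally, our bounds hold at every Nash flow, and it would be useful to know which adjustment dynamics reach one.

\begin{thebibliography}{99}

\bibitem{BMW}
Beckmann, M., McGuire, C.B., Winsten, C.B.: Studies in the Economics of Transportation. Yale University Press (1956)

\bibitem{BHS}
Bonifaci, V., Harks, T., Sch\"afer, G.: Stackelberg routing in arbitrary networks. Math. Oper. Res. \textbf{35}(2), 330--346 (2010)

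\bibitem{Brown}
Brown, P.N.: Partial altruism is worse than complete selfishness in nonatomic congestion games. arXiv:2007.05591 (2020)

\bibitem{BM}
Brown, P.N., Marden, J.R.: Can taxes improve congestion on all networks? IEEE Trans. Control Netw. Syst. (2020). arXiv:1911.10181

\bibitem{Chen}
Chen, P.A., de Keijzer, B., Kempe, D., Sch\"afer, G.: Altruism and its impact on the price of anarchy. ACM Trans. Econ. Comput. \textbf{2}(4) (2014)

\bibitem{CSS}
Correa, J.R., Schulz, A.S., Stier-Moses, N.E.: Selfish routing in capacitated networks. Math. Oper. Res. \textbf{29}(4), 961--976 (2004)

\bibitem{HB23}
Hill, C., Brown, P.N.: The tradeoff between altruism and anarchy in transportation networks. In: IEEE Int. Conf. on Intelligent Transportation Systems (2023)

\bibitem{HB24}
Hill, C., Brown, P.N.: Altruism improves congestion in series-parallel nonatomic congestion games. arXiv:2404.07302 (2024)

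\bibitem{JMT}
Johari, R., Mannor, S., Tsitsiklis, J.N.: Efficiency loss in a network resource allocation game: the case of elastic supply. IEEE Trans. Automat. Control \textbf{50}(11), 1712--1724 (2005). See Proposition~3 and Lemma~5 of arXiv:cs/0506054

\bibitem{KK}
Karakostas, G., Kolliopoulos, S.G.: Stackelberg strategies for selfish routing in general multicommodity networks. Algorithmica \textbf{53}(1), 132--153 (2009)

\bibitem{MP}
Meir, R., Parkes, D.: Playing the wrong game: bounding externalities in diverse populations of agents. arXiv:1411.1751

\bibitem{Rough03}
Roughgarden, T.: The price of anarchy is independent of the network topology. J. Comput. Syst. Sci. \textbf{67}(2), 341--364 (2003)

\bibitem{Rough04}
Roughgarden, T.: Stackelberg scheduling strategies. SIAM J. Comput. \textbf{33}(2), 332--350 (2004)

\bibitem{Rough06}
Roughgarden, T.: On the severity of Braess's paradox: designing networks for selfish users is hard. J. Comput. Syst. Sci. \textbf{72}(5), 922--953 (2006)

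\bibitem{RT}
Roughgarden, T., Tardos, \'E.: How bad is selfish routing? J. ACM \textbf{49}(2), 236--259 (2002)

\bibitem{Swamy}
Swamy, C.: The effectiveness of Stackelberg strategies and tolls for network congestion games. ACM Trans. Algorithms \textbf{8}(4) (2012)

\bibitem{YW}
Yi, L., Wei, E.: Routing equilibrium in mixed-autonomy traffic networks with altruistic autonomous agents. arXiv:2605.23782 (2026)

\end{thebibliography}
\end{document}
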